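# Universal learning curves for teacher–student classifiers with noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a perceptron with $p$ weights and $n\gg p$ Gaussian examples, the Bayes-optimal error is $0.442\,p/n$ and the error of a posterior sample is $0.625\,p/n$. Analogous coefficients are known under label noise. Replica calculations return the perceptron's coefficients for several multilayer machines, but no general theorem explains why. We prove one. For any classifier family definable in an o-minimal structure, any continuous input density and any identifiable noise channel, we show that $n$ times the error converges, once an arbitrarily small set of teachers is removed. For two classes, or for any number of classes with symmetric noise, the limit is the perceptron's value whenever a single statistic of the decision boundary, its coherence, is small. We verify this condition for deep networks of growing width, for threshold networks much wider than their input, and for piecewise-linear classifiers on log-concave mixtures. The main step is a central limit theorem for the marginals of an arbitrary posterior along an arbitrary incoherent frame. It needs neither convexity nor rotational invariance.

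## 1 Introduction

The perceptron's learning curve is among the oldest exact results of learning theory. With Gaussian inputs and $\alpha$ examples per weight, a posterior sample (the Gibbs learner) has error $0.625/\alpha$ at large $\alpha$ [1], and the Bayes-optimal learner has error $0.442/\alpha$ [2]. Opper and Haussler also obtained the coefficients under label noise [3]. Replica calculations for parity machines and other tree networks then found a decay that does not depend on the hidden layer, even though the VC dimension does [4, 5]; see [6] for the noisy case. For i.i.d. Gaussian inputs and a bounded number of hidden units, replica formulas of this type have been proved [7, 8] and evaluated for several classes [9].

Less is known about general classifiers. Amari's universal theorem [10] gives the logarithmic loss $p/n$ for every regular noise-free machine with $p$ parameters. For the misclassification rate there are annealed approximations [11] and bounds in terms of the VC dimension [12, 13]. To our knowledge, it has remained open whether the perceptron's coefficients reflect a general law, and what such a law requires of the architecture and the data. Our **main contributions** are the following.

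**C1** We prove that the Bayes and Gibbs learning curves of a general multi-class model with noisy labels have a limiting coefficient. We determine it up to an error controlled by one number, the coherence of the boundary. The control is uniform in the architecture, the dimensions and the input distribution (Theorem 2.1).

**C2** We prove that, after an arbitrarily weak Gaussian observation, any random vector has nearly Gaussian posterior marginals along most directions of any sufficiently incoherent frame (Theorem 2.3).

**C3** We bound the coherence for models in which the width, the depth and the number of classes grow, with Gaussian and non-Gaussian inputs (Section 3).

The difficulty is that the likelihood is discontinuous in the parameters. The rescaled posterior therefore has a Poisson-type limit [14], and there is no Bernstein–von Mises theorem. Under label noise this limit is not log-concave, so the central limit theorem for convex bodies [15] does not apply. The relevant directions are gradients of the network, so results on uniformly random projections [16] do not apply either. We use a weak Gaussian side channel, a standard device for making overlaps concentrate [8, 17, 18, 19]. The new observation is that this channel makes sums of ridge functions almost affine under the posterior, which yields Stein's equation for the marginals.

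**Scope —** We let $n\to\infty$ first, and then let the model grow. The results concern the tail of the learning curve. Unlike [7, 8, 9], they do not describe a fixed ratio $n/p$.

**The data model —** Let $f_\theta:\mathcal X\to[k]$ be a family of classifiers, with $\theta\in\Theta\subset\mathbb R^m$ and $\mathcal X\subset\mathbb R^d$. A teacher $\theta$ is drawn from a prior $\pi$. The inputs $x_1,\dots,x_n$ are i.i.d. with law $P$. The labels are drawn independently from a channel with a finite output alphabet, $y_i\sim W(\cdot\mid f_\theta(x_i))$. The identity channel is allowed.

**Bayes and Gibbs learners —** For a probability vector $q$ on $[k]$, put
$$\ell_B(q)=1-\max_c q_c,\qquad \ell_G(q)=1-|q|^2 .$$
Let $q_n(x)$ be the posterior law of $f_\theta(x)$ given $n$ examples. For a fresh input $x$, set
$$\varepsilon_*(n)=\mathbb E\,\ell_*(q_n(x)),\qquad *\in\{B,G\}.$$
Thus $\varepsilon_B$ is the least probability with which any learner disagrees with the teacher, and $\varepsilon_G$ is that probability for a posterior sample. Both are non-increasing in $n$, by concavity.

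**The channel —** Let $\ell_I(q)$ be the mutual information, in nats, between a class $c\sim q$ and its noisy label. With $\Phi$ the standard normal distribution function, define for $c\ne c'$
$$J_{cc'}=\int_{\mathbb R}\ell_I\big(\Phi(s)e_c+(1-\Phi(s))e_{c'}\big)\,ds .$$
We write $J_{\min}$ and $J_{\max}$ for the extreme values, and $\kappa$ for the least total variation distance between two rows of $W$. We have $J_{\min}=J_{\max}$ for every channel when $k=2$, and for symmetric label noise with any $k$. The binary entropy is denoted $h$.

## 2 Main theoretical results

### 2.1 The boundary measure

**Assumptions:**

- **(A1)** $\Theta$ and $\mathcal X$ are open, and $(\theta,x)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field [20].
- **(A2)** $P$ has a continuous positive density $\rho$ on $\mathcal X$.
- **(A3)** The rows of $W$ are linearly independent.

Assumption (A1) holds for every finite network built from arithmetic operations, comparisons, exponentials and logarithms [21]. The parameters need not be identifiable.

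Appendix C shows the following for almost every $\theta$. Near almost every point of the decision boundary, the class is $c_+$ on $\{g>0\}$ and $c_-$ on $\{g<0\}$, for a $C^2$ function $g(\theta,x)$ with $\nabla_xg\ne0$. The vector
$$a=\nabla_\theta g/|\nabla_xg|$$
measures how fast the boundary moves with the parameters. The *boundary measure* $\mu_\theta$ is the image of $\rho\,d\mathcal H^{d-1}$ on the boundary under $x\mapsto(a,c_-,c_+)$, with $a=0$ discarded. It satisfies $\int|a|\,d\mu_\theta<\infty$.

The dimension $p=p(\theta)$ of the span of the vectors $a$ counts the identifiable parameters. On this span, the self-consistent equation
$$S^{-1}=\int\frac{aa^\top}{\sqrt{a^\top Sa}}\,d\mu_\theta \tag{1}$$
has a positive definite solution by Lewis's theorem [22]. The solution is unique, because for two solutions $S\preceq tS'$ implies $S\preceq\sqrt t\,S'$ [23].

Let $\nu$ be the law of $u=S^{1/2}a/|S^{1/2}a|$ under the weight $p^{-1}|S^{1/2}a|\,d\mu_\theta$. It is a probability measure on the sphere with $p\int uu^\top d\nu=I_p$. We call any such measure a *frame*, and define its *coherence* by
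$$\eta=p\iint|\langle u,u'\rangle|^3\,\nu(du)\,\nu(du')\in(0,1]. \tag{2}$$
An orthonormal basis has $\eta=1$, and the uniform measure has $\eta\asymp p^{-1/2}$. We set $\eta=0$ when $p=0$.

### 2.2 Generalisation error

Put $\gamma_B=\sqrt{2/\pi}$ and $\gamma_G=2/\sqrt\pi$.

**Theorem 2.1.** *Assume (A1)–(A3), and let $*\in\{B,G\}$.*

*(i) There are sets $\Theta_1\subset\Theta_2\subset\cdots$, covering almost all of $\Theta$, such that for every prior with a bounded density carried by one of them,*
$$\lim_{n\to\infty}n\,\varepsilon_*(n)=\mathbb E_{\theta\sim\pi}\,C_*(\theta).$$
*The number $C_*(\theta)$, defined in (B.1), depends only on $\mu_\theta$ and $W$.*

*(ii) There is a bounded function $\Omega_\kappa$, depending only on $\kappa$ and tending to $0$ at $0$, such that for almost every $\theta$,*
$$p\Big(\frac{\gamma_*}{J_{\max}}-\Omega_\kappa(\eta)\Big)\le C_*(\theta)\le p\Big(\frac{\gamma_*}{J_{\min}}+\Omega_\kappa(\eta)\Big).$$

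We call the priors in (i) *admissible*. Any prior with a density becomes admissible after an arbitrarily small mass is removed. By concavity, $\liminf n\varepsilon_*(n)\ge\mathbb E\,C_*$ then holds for every prior with a density. For noise-free labels, so does the full limit (Appendix C.3).

**Proof outline.** After redundant parameters are removed, the posterior at scale $1/n$ converges to that of a tangent model, in which examples are noisy Poisson hyperplanes (Appendix C). Scale invariance fixes the information gain of this model at exactly $p$. A weak Gaussian side channel barely changes the information gain or the errors, and by Theorem 2.3 it makes the marginals Gaussian. A Gaussian marginal of width $\sigma$ contributes $J_{cc'}\sigma$ to the information gain and $\gamma_*\sigma$ to the error, so the unknown widths cancel (Appendix B).

**Corollary 2.2.** *Consider a sequence of models with admissible priors, with $J_{\min}=J_{\max}=J$ and $\kappa$ bounded below. If $\mathbb E[p\eta]/\mathbb E[p]\to0$, then*
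$$\lim_{n\to\infty} n\,\varepsilon_B(n)=(1+o(1))\sqrt{\frac2\pi}\,\frac{\mathbb E\,p}{J},\qquad \lim_{n\to\infty}\frac{\varepsilon_G(n)}{\varepsilon_B(n)}=\sqrt2+o(1).$$

This follows from Theorem 2.1 and Markov's inequality.

Without noise, $J=\int h(\Phi)=1.8064\ldots$, and the coefficients are $0.4417$ and $0.6247$. For two classes with flip probability $\beta$,
$$J=\int\big[h\big(\beta+(1-2\beta)\Phi(s)\big)-h(\beta)\big]\,ds .$$
The excess risk on noisy labels is $(1-2\beta)\varepsilon_B$. As $\beta\uparrow1/2$, its coefficient per parameter is equivalent to $1/(\sqrt2\,(1-2\beta))$.

### 2.3 Gaussian local fields

Let $X$ be any random vector in $\mathbb R^p$. Let $Y_\lambda=\lambda X+B_\lambda$, where $B$ is an independent Brownian motion. Denote by $F_u^\lambda$ the distribution function of the local field $\langle u,X\rangle$ given $Y_\lambda$. Denote by $G_u^\lambda$ the Gaussian distribution function with the same mean and variance.

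**Theorem 2.3.** *There is a universal bounded function $\Omega_0$, tending to $0$ at $0$, such that for every $p$, every law of $X$, every frame $\nu$ of coherence $\eta$ and every $\lambda_0>0$,*
$$\frac1{\lambda_0}\int_{\lambda_0}^{2\lambda_0}\mathbb E\iint\big|F_u^\lambda(s)-G_u^\lambda(s)\big|^{1/2}\,ds\,\nu(du)\,d\lambda\le\frac{\Omega_0(\eta)}{\sqrt{\lambda_0}} .$$

The integral over $s$ dominates the Wasserstein distance between the two laws. The Gaussian variances may be random and may depend on $u$.

## 3 Results for specific architectures

The two bounds below are proved in Appendix D. They do not depend on the channel.

**Proposition 3.1.** *Let $P$ be standard Gaussian and $f_\theta(x)=F_\vartheta(V^\top x)$. Here $V\in\mathbb R^{d\times H}$ is unconstrained, $H<d$, $\vartheta\in\mathbb R^{m'}$, and $F$ is definable. For almost every $\theta=(V,\vartheta)$ with $p>0$,*
$$\eta\le\frac{4(H^2+m')}{p}+\frac7{\sqrt{d-H}},\qquad p\ge r(d-H),$$
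*where $r$ is the dimension of the span of the normals to the boundary of $F_\vartheta$.*

**Proposition 3.2.** *Suppose that, up to the sign of $a$, the $a$-marginal of $\mu_\theta$ is a sum of $N$ measures. Suppose that each is the affine image of a finite log-concave measure restricted to a set of relative mass at least $e^{-b}$. Then, with $C$ universal,*
$$\eta\le C\Big(\frac{N\,(b+\log 2p)^2}{p}\Big)^{1/4}.$$

**Deep networks of growing width —** By Proposition 3.1, Corollary 2.2 applies whenever $r\asymp H=o(d)$ and $m'=o(Hd)$. The network above the first layer is otherwise arbitrary. This includes fully connected committee machines with $o(d)$ hidden units. It also includes networks of width $H$ and depth $o(d/H)$, with any definable activation, provided $r\asymp H$.

**Piecewise-linear classifiers —** Suppose the class is determined by the signs of finitely many functions that are affine in $x$ and polynomial in $\theta$. For almost every $\theta$, the vector $a$ is then affine in $x$ on each boundary hyperplane (Appendix D).

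Let $P$ be a mixture of $M$ positive log-concave densities, and let the classifier be constant on each of $R$ convex regions that partition $\mathbb R^d$. Two regions meet along a convex set, so Proposition 3.2 applies with $N\le MR^2$ and $b=0$. The law therefore holds when $MR^2\log^2p=o(p)$. This applies to oblique decision trees with $R$ leaves, and to ReLU networks of any depth with $H$ hidden units, where $R\le k2^H$. For the multi-class perceptron with $k\le d$, one has $R=k$ and $p=(k-1)d-1$, so $Mk\log^2d=o(d)$ suffices.

**Threshold networks wider than their input —** Take $H$ threshold units with unconstrained weights, followed by any function of their outputs, and a positive log-concave input density. Suppose each unit is pivotal on a fraction at least $e^{-b}$ of the input mass of its hyperplane. Then $N=H$ and $p\ge H(d-1)$, so the law holds when $b+\log H=o(\sqrt d)$. For the parity machine, $b=0$.

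**Some condition is necessary —** For a noise-free threshold on a line, the limiting posterior is uniform on an interval of mean length $2$. This gives $C_B=1/2$ and $C_G=2/3$. With $p$ thresholds on disjoint intervals, $\eta=1$ and $C_B=p/2$. Having many parameters is therefore not enough.

**What remains open —** We have not bounded $\eta$ for networks in which most identifiable parameters lie in wide, smooth, deep layers. When the $J_{cc'}$ differ, Theorem 2.1 gives only two-sided bounds. We do not show that $\eta\to0$ is necessary for the perceptron's coefficients.

## Appendix

## A Proof of Theorem 2.3

By scaling, take $\lambda_0=1$. Let $\mathcal F_\lambda=\sigma(Y_t:t\le\lambda)$, for which $Y_\lambda$ is sufficient. Write $\mathbb E_\lambda$ for conditional expectation and $\Sigma_\lambda$ for the posterior covariance.

We replace $X$ by $X-Y_1=-B_1$ and keep the name $X$. This only translates the posteriors for $\lambda\ge1$, and it makes $X$ standard Gaussian unconditionally. The identity $\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Sigma_\lambda=-\mathbb E\|\Sigma_\lambda\|_F^2$ [18, 19] gives
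$$\int_1^\infty\mathbb E\|\Sigma_\lambda\|_F^2\,d\lambda\le\mathbb E\operatorname{tr}\Sigma_1\le p. \tag{A.1}$$

Write $X_u=\langle u,X\rangle$, and similarly for other vectors. For $\omega\in\mathbb R$, define the Stein discrepancy
$$D_u^\lambda(\omega)=\mathbb E_\lambda\big[(X_u-\mathbb E_\lambda X_u)e^{i\omega X_u}\big]-i\omega\,(u^\top\Sigma_\lambda u)\,\mathbb E_\lambda e^{i\omega X_u}.$$

**Lemma 1.** *For $0<\delta<1$,*
$$\int_1^2\mathbb E\int|D_u^\lambda(\omega)|\,\nu(du)\,d\lambda\le C(1+|\omega|)\sqrt\delta+C_{\omega,\delta}\sqrt\eta .$$

*Proof.* Fix $\lambda\in[1,2]$. Choose $\mathcal F_\lambda$-measurable phases $\xi_u$ with $\xi_uD_u^\lambda=|D_u^\lambda|$. The increment of the observation on $[\lambda,\lambda+\delta]$ reveals $Z=X+\zeta$, where $\zeta\sim\mathcal N(0,I/\delta)$ is independent of $(X,\mathcal F_\lambda)$.

Put $K=e^{\omega^2/2\delta}$ and
$$\psi(t)=1-Ke^{i\omega t}\big(1-\omega^2/\delta-i\omega t\big).$$
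For polynomials $g$ we have $\mathbb E[Ke^{i\omega\zeta_u}g(\zeta_u)]=\mathbb E\,g(\zeta_u+i\omega/\delta)$. It follows that $\mathbb E\psi(\zeta_u)=\mathbb E\zeta_u\psi(\zeta_u)=0$. The Hermite expansion of $\psi$ thus starts at degree two, and
$$\big|\mathbb E\,\psi(\zeta_u)\overline{\psi(\zeta_{u'})}\big|\le C_{\omega,\delta}\langle u,u'\rangle^2.$$
By (2), the vector field
$$\mathcal R(x)=p\int\xi_u\,e^{i\omega x_u}\,\psi(Z_u-x_u)\,u\,\nu(du)$$
therefore satisfies $\mathbb E|\mathcal R(X)|^2\le C_{\omega,\delta}\,p\eta$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_{\lambda+\delta}$. Then $(X',Z,\xi)$ has the law of $(X,Z,\xi)$, so $\mathcal R(X')$ obeys the same bound.

Up to a function of $z$ alone, $e^{i\omega x}\psi(z-x)$ equals $e^{i\omega x}-i\omega Ke^{i\omega z}x$. Hence
$$\mathcal R(X)-\mathcal R(X')=p\int\xi_u\big(e^{i\omega X_u}-e^{i\omega X'_u}\big)u\,\nu(du)-\hat A\,(X-X'),$$
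where
$$\hat A=i\omega p\int\xi_uKe^{i\omega Z_u}uu^\top\nu(du).$$
Multiply by $(X-X')^\top/2$ and take expectations. Since $\mathbb E|X-X'|^2\le2p$, Cauchy–Schwarz gives
$$\Big|\,p\,\mathbb E\!\int\xi_u\operatorname{Cov}_{\lambda+\delta}(X_u,e^{i\omega X_u})\,\nu(du)-\mathbb E\operatorname{tr}(\hat A\Sigma_{\lambda+\delta})\Big|\le C_{\omega,\delta}\,p\sqrt\eta . \tag{A.2}$$

Define $A$ like $\hat A$, with $e^{i\omega X_u}$ in place of $Ke^{i\omega Z_u}$. The variables $Ke^{i\omega\zeta_u}-1$ are centred, so their covariances are bounded by $C_{\omega,\delta}|\langle u,u'\rangle|$. Since $\langle uu^\top,u'u'^\top\rangle=\langle u,u'\rangle^2$, we get $\mathbb E\|\hat A-A\|_F^2\le C_{\omega,\delta}\,p\eta$. Moreover,
$$\mathbb E\operatorname{tr}(A\Sigma_{\lambda+\delta})=i\omega p\,\mathbb E\int\xi_u\,(u^\top\Sigma_{\lambda+\delta}u)\,\mathbb E_{\lambda+\delta}e^{i\omega X_u}\,\nu(du).$$
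Replacing $\hat A$ by $A$ in (A.2) yields
$$\Big|\mathbb E\int\xi_uD_u^{\lambda+\delta}\,\nu(du)\Big|\le C_{\omega,\delta}\sqrt\eta\,\Big(1+\sqrt{\mathbb E\|\Sigma_{\lambda+\delta}\|_F^2/p}\Big). \tag{A.3}$$

Finally, $D_u^\lambda$ is a polynomial in the four martingales $M_\lambda=\mathbb E_\lambda g(X_u)$ with $g(x)\in\{x,x^2,e^{i\omega x},xe^{i\omega x}\}$. Their moments have universal bounds, because $X_u$ is standard normal. Orthogonality of increments gives $\int_1^2\mathbb E|M_{\lambda+\delta}-M_\lambda|^2d\lambda\le C\delta$. Therefore
$$\int_1^2\mathbb E|D_u^{\lambda+\delta}-D_u^\lambda|\,d\lambda\le C(1+|\omega|)\sqrt\delta.$$
Integrating (A.3) over $\lambda$ and using (A.1) completes the proof. ∎

*Proof of the theorem.* Take any sequence of instances with $\eta\to0$. Treat $\lambda$, uniform on $[1,2]$, and $u\sim\nu$ as random. Lemma 1 gives $\mathbb E|D_u^\lambda(\omega)|\to0$ for each $\omega$. We also have $\mathbb E|D_u^\lambda(\omega)|\le C(1+|\omega|)$.

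Let $\chi$ be the characteristic function of the centred posterior marginal, and $\sigma^2$ its variance. Then $|\chi'(\omega)+\omega\sigma^2\chi(\omega)|=|D_u^\lambda(\omega)|$, so
$$\sup_{|\omega|\le T}\big|\chi(\omega)-e^{-\sigma^2\omega^2/2}\big|\le\int_{-T}^T|D_u^\lambda(\omega)|\,d\omega .$$
The right side tends to $0$ in mean, and $\mathbb E\sigma^2\le1$. By Lévy's continuity theorem, the Lévy distance between $F_u^\lambda$ and $G_u^\lambda$ tends to $0$ in probability. Hence $\mathbb E\int_{-R}^R|F_u^\lambda-G_u^\lambda|^{1/2}ds\to0$ for every $R$.

Both laws have bounded expected fourth moment. Thus $\mathbb E|F_u^\lambda(s)-G_u^\lambda(s)|^{1/2}\le C/(1+s^2)$, which controls $|s|>R$ and shows that $\Omega_0$ is bounded. ∎

## B The tangent model

### B.1 Definition and information gain

Fix a boundary measure $\mu$ with finite first moment, spanning $\mathbb R^p$, where $p\ge1$. A *cut* $z=(a,c_-,c_+,s)$ assigns to $v\in\mathbb R^p$ the class $z(v)=c_+$ if $\langle a,v\rangle>s$, and $c_-$ otherwise. Let $\Lambda=\mu\otimes ds$. The cuts that separate $v$ from $0$ have measure
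$$N(v)=\int|\langle a,v\rangle|\,d\mu .$$

Cuts arrive as a Poisson process of rate $\Lambda$, each with a label $y\sim W(\cdot\mid z(0))$. Let $L_t(v)$ be the product of $W(y\mid z(v))/W(y\mid z(0))$ over the arrivals up to time $t$. Only finitely many factors differ from $1$. Put $\mathcal Z_t=\int L_t$ and $Q_t=L_t\,dv/\mathcal Z_t$.

Writing $z(Q)$ for the law of $z(v)$ under $v\sim Q$, define
$$\mathcal S_*(Q)=\int\ell_*(z(Q))\,\Lambda(dz),\qquad C_*=\mathbb E\,\mathcal S_*(Q_1),\qquad *\in\{B,G,I\}. \tag{B.1}$$
For $p=0$ set $C_*=0$. The numbers $C_*$ and $\eta$ are unchanged by injective linear maps of $a$. In law, $Q_t$ is $Q_1$ contracted by the factor $t$, and $\mathcal Z_t$ is $t^{-p}\mathcal Z_1$.

**Lemma 2.** *(i) We have $\mathbb E|\log\mathcal Z_1|<\infty$ and $\mathbb E\,Q_1(|v|>R)\le Ce^{-cR}$. The constants depend only on $p$, $W$ and two-sided bounds on $N(v)/|v|$.*

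*(ii) If $v\sim Q_1$, the labelled cuts up to time $1$, seen from $v$, have the same law as those seen from $0$.*

*Proof.* (i) Consider a unit cube containing $v$. The cuts that meet it have bounded intensity and contribute bounded factors. Those that separate it from $0$ have intensity at least $N(v)-C$, and each has Hellinger affinity at most $1-c$. Hence $\mathbb E\sup_{\rm cube}\sqrt{L_1}\le Ce^{-cN(v)}$.

Summing over cubes, $\mathcal Z_{>R}=\int_{|v|>R}L_1$ satisfies $\mathbb E\mathcal Z_{>R}^{1/2}\le Ce^{-cR}$. Also $L_1=1$ on a ball of exponentially distributed radius, so $\mathbb E\mathcal Z_1^{-1/(2p)}<\infty$. These two bounds control $\log \mathcal Z_1$. For the tail, use $Q_1(|v|>R)\le(\mathcal Z_{>R}/\mathcal Z_1)^{1/(4p)}$ and Cauchy–Schwarz.

(ii) Let $\mathbb P_w$ be the law of the data when the teacher is $w$. Let $L^w$ and $\mathcal Z^w$ be the likelihood ratio and its integral relative to $w$. On the event that both $v$ and $w$ are compatible with the data, $d\mathbb P_v=L^w(v)\,d\mathbb P_w$ and $\mathcal Z^w=L^w(v)\mathcal Z^v$. Hence
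$$\frac{L^w(v)}{\mathcal Z^w}\,d\mathbb P_w=\frac{L^v(w)}{\mathcal Z^v}\,d\mathbb P_v. \tag{B.2}$$
Take $w=0$, multiply by a bounded function $\varphi$ of the data seen from $v$, and integrate over $v$ and the data. By translation invariance, the right side becomes $\mathbb E[\varphi\int L_1(-v)\,dv/\mathcal Z_1]=\mathbb E\varphi$. ∎

Part (ii) turns the tangent model into an ordinary Bayesian problem. Condition on the data $\mathcal D_1$ up to time $1$, draw $X\sim Q_1$, and label all later cuts using $X$. Seen from $X$, the whole process has its original law. Identity (B.2), applied to the data up to time $t$, shows that the posterior given $\mathcal D_t$ is the normalised likelihood.

Add the side channel $Y_\lambda=\lambda X+B_\lambda$. Let $s_*(t,\lambda)$ be the expectation of $\mathcal S_*$ at the posterior given $(\mathcal D_t,Y_\lambda)$. Then $s_*(t,0)=C_*/t$, and
$$I(X;\mathcal D_2\mid\mathcal D_1,Y_\lambda)=\int_1^2s_I(t,\lambda)\,dt. \tag{B.3}$$
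If the later cuts are restricted to a set of finite intensity, (B.3) is the chain rule over arrivals. The general case follows by exhaustion and martingale convergence. Concavity provides the domination, since $C_I<\infty$ by Lemma 2(i).

The next identity is Amari's scaling argument [10], here with noise.

**Lemma 3.** $C_I=p$.

*Proof.* The posterior density at $X$ at time $t$ is distributed as $1/\mathcal Z_t$. At $\lambda=0$, the left side of (B.3) is therefore $\mathbb E\log\mathcal Z_1-\mathbb E\log\mathcal Z_2=p\log2$. The right side is $C_I\log2$. ∎

### B.2 The cost of side information

**Lemma 4.** *Let $q'$ be a random probability vector with mean $q$, and put $\Delta_*=\ell_*(q)-\mathbb E\ell_*(q')\ge0$. Then*
$$\Delta_G\le C\Delta_I,\qquad \max(\Delta_B,\Delta_G)\le C\sqrt{\ell_G(q)\,\Delta_I}.$$
*The constant depends only on $W$. If $q$ is carried by two classes, it depends only on $\kappa$.*

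*Proof.* We have $\Delta_G=\mathbb E|q'-q|^2$ and $\Delta_I=\mathbb E\,\mathrm{KL}(q'W\,\|\,qW)$. Pinsker's inequality and (A3) give the first bound.

Let $c$ maximise $q_c$. Then $\Delta_B=\mathbb E[\max q'-q'_c]\le2\sqrt{\Delta_G}$. If $\ell_B(q)<1/4$, we also have $\Delta_B\le\mathbb P(q'_c\le1/2)\le16\Delta_G$. Since $\ell_B\le\ell_G$ and $\Delta_G\le\ell_G(q)$, in both cases the two gaps are at most $16\sqrt{\ell_G(q)\Delta_G}$. ∎

Taking for $q'$ the point mass at the class gives $\ell_G\le C\ell_I$. In particular, $C_G\le C_\kappa\, p$ and $J_{\min}\ge c_\kappa$.

**Lemma 5.** *Let $\nu$ be a frame. Let $X,X'$ be i.i.d. with finite second moment, and put $\bar d=\mathbb E\int|X_u-X'_u|\,d\nu$. Then $I(X;Y_\lambda)\le Cp\,\bar d^{1/2}\lambda^{1/4}$.*

*Proof.* Let $X''$ be a posterior sample given $Y_t$, and put $w_u=\sqrt t\,(X_u-X''_u)$. The triangle inequality through an independent copy gives $\int\mathbb E|w_u|\,d\nu\le2\bar d\sqrt t$.

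Both $\sqrt t\,(X-Y_t/t)$ and $\sqrt t\,(X''-Y_t/t)$ are standard Gaussian, so $\mathbb E|w_u|^3\le C$. By Cauchy–Schwarz,
$$2t\,\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y_t)=p\int\mathbb Ew_u^2\,d\nu\le Cp\,\bar d^{1/2}t^{1/4}.$$
Now use $I(X;Y_\lambda)=\frac12\int_0^\lambda\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y_t)\,dt$ [24]. ∎

### B.3 Proof of Theorem 2.1(ii)

Choose coordinates in which $S=I$. After normalising each cut, $\Lambda$ is $p\,\nu(du)\,ds$ with the class marks attached. Constants below depend only on $\kappa$.

Apply Lemma 5 conditionally on $\mathcal D_1$. Since $\int2F(1-F)\,ds$ is the mean distance between two independent samples of $F$, we have $\mathbb E\bar d=C_G/p\le C$. The chain rule and (B.3) give
$$0\le\int_1^2\big(s_I(t,0)-s_I(t,\lambda)\big)dt=I(Y_\lambda;\mathcal D_2\mid\mathcal D_1)\le I(Y_\lambda;X\mid\mathcal D_1)\le Cp\lambda^{1/4}.$$
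By Lemma 4 and Cauchy–Schwarz, for $\lambda\le2$ and $*\in\{B,G,I\}$,
$$\Big|C_*\log2-\int_1^2s_*(t,\lambda)\,dt\Big|\le Cp\lambda^{1/8}. \tag{B.4}$$

For a cut in direction $u$ at level $s$, each loss is a concave function $\varphi$ of $F_u^\lambda(s)$, with $0\le\varphi\le h$. Concavity gives
$$|\varphi(y)-\varphi(y')|\le h(|y-y'|)\le2|y-y'|^{1/2}.$$
If $\sigma_u^2$ is the posterior variance, then $\int\varphi(G_u^\lambda(s))\,ds$ equals $\gamma_B\sigma_u$, $\gamma_G\sigma_u$ or $J_{c_-c_+}\sigma_u$, according to the loss.

Fix $\lambda_0\le1$ and apply Theorem 2.3 conditionally on $\mathcal D_t$. Let $\bar\sigma$ be the average of $\mathbb E\int\sigma_u\,d\nu$ over $t\in[1,2]$ and $\lambda\in[\lambda_0,2\lambda_0]$. Put $e=C(\lambda_0^{1/8}+\lambda_0^{-1/2}\Omega_0(\eta))$. Then (B.4) and Lemma 3 yield, for $*\in\{B,G\}$,
$$\big|(C_*/p)\log2-\gamma_*\bar\sigma\big|\le e,\qquad J_{\min}\bar\sigma-e\le\log2\le J_{\max}\bar\sigma+e .$$
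Eliminating $\bar\sigma$ and optimising over $\lambda_0$ proves the claim. ∎

## C Convergence to the tangent model

Write $d_P(\theta,\theta')=P(f_\theta\ne f_{\theta'})$. Let $N_\theta$ and $\Lambda_\theta$ be the objects of Appendix B built from $\mu_\theta$. At this stage $N_\theta$ may be infinite.

### C.1 Reduction to identifiable charts

We use three facts about definable sets [20]:

- They admit $C^2$ cell decompositions.
- The frontier of a non-empty set has smaller dimension than the set.
- In a definable family, the number of connected components is bounded.

Decompose $\Theta\times\mathcal X$ into $C^2$ cells on which $f$ is constant, with the coordinates $\theta$ first. Let $E$ be the closure of the union of the cells of codimension at least two and the frontiers of the non-open cells. Then $E$ has codimension at least two.

There is a definable open set $U\subset\Theta$ of full measure with two properties. Above $U$, the set $E$ is a finite union of cells whose fibres have dimension at most $d-2$. Also, every cell of codimension one above $U$ is locally of the form $\{g=0\}$, where $g=x_i-\psi(\theta,x')$ and $x'$ denotes the other input coordinates.

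Off $E$, the class is locally constant on each side of such a hypersurface. Let $\Gamma$ be the part where the two classes differ. Its fibre $\Gamma_\theta$ is the boundary used in Section 2.1. Where the two classes agree, we redefine $f$ on the hypersurface to have that class. This changes each $f_\theta$ on a null set, and makes $f$ locally constant off $\Gamma\cup E$.

**Lemma 6.** *(a) For a $C^1$ curve in $U$, $d_P(\theta_0,\theta_1)\le\int_0^1N_{\theta_t}(\dot\theta_t)\,dt$.*

*(b) Let $\theta_n\to\theta\in U$, $\delta_n\to0^+$ and $v_j^n\to v_j$ for $0\le j\le r$. For every non-constant $(c_0,\dots,c_r)$,*
$$\liminf_n\ \delta_n^{-1}P\big(f_{\theta_n+\delta_nv_j^n}(x)=c_j\ \forall j\big)\ge\Lambda_\theta\big(z(v_j)=c_j\ \forall j\big).$$

*Proof.* (a) If the class of $x$ changes along the curve, then $(\theta_t,x)$ meets $\Gamma\cup E$. The inputs swept out by $E$ lie in finitely many $C^1$ images of sets of dimension at most $d-1$, so they form a null set. On $\Gamma$, the map $(t,x')\mapsto x$ has Jacobian $|\langle\nabla_\theta g,\dot\theta_t\rangle|$, and $d\mathcal H^{d-1}=|\nabla_xg|\,dx'$. The area formula gives the bound.

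(b) Near a compact patch of $\Gamma_\theta$, substitute $x_i=\psi(\theta_n,x')-\delta_ns|\nabla_xg|$. For bounded $s$,
$$g(\theta_n+\delta_nv_j^n,x)=\delta_n|\nabla_xg|\big(\langle a,v_j\rangle-s+o(1)\big),\qquad dx=\delta_n\,ds\,d\mathcal H^{d-1}.$$
Apply Fatou's lemma on finitely many disjoint patches, using the continuity of $\rho$. Then exhaust $\Gamma_\theta$ and the range of $s$. ∎

The next lemma removes the redundant parameters. A linear instance of this step is the subtraction of a reference class in [9].

**Lemma 7.** *Almost all of $\Theta$ is covered by countably many open sets $O$, each with a $C^1$ submersion $\Psi$ onto a $p$-dimensional affine ball $T\subset U$, such that:*

*(i) $f_\theta=f_{\Psi(\theta)}$ almost everywhere, and $\Psi$ maps bounded densities to bounded densities. Moreover $\mu_\theta$ is an injective linear image of the boundary measure of $(f_\tau)_{\tau\in T}$ at $\Psi(\theta)$.*

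*(ii) Up to a null set, $T$ is an increasing union of sets $K$, on each of which $d_P(\tau,\tau')\asymp|\tau-\tau'|$ and $N_\tau(v)\asymp|v|$ for $v$ parallel to $T$.*

*(iii) For almost every $\tau\in T$ and almost every $(v_1,\dots,v_r)$ parallel to $T$, with $v_0=0$, every non-constant pattern satisfies*
$$nP\big(f_{\tau+v_j/n}(x)=c_j\ \forall j\big)\to\Lambda_\tau\big(z(v_j)=c_j\ \forall j\big).$$

*Proof.* (i) The kernel $\{v:N_\theta(v)=0\}$ equals $\{v:\langle a,v\rangle=0\text{ on }\Gamma_\theta\}$, so it is definable in $\theta$. After removing a closed null set from $U$, its orthogonal projector is $C^1$.

Near $\theta_0\in U$, choose $C^1$ vector fields forming a basis of the kernel. Choose a small ball $T$ centred at $\theta_0$ and orthogonal to the kernel there. Flowing from $T$ along these fields, one after another, gives a local diffeomorphism from $T\times(-\epsilon,\epsilon)^{m-p}$ onto a neighbourhood $O$. Shrink it so that its Jacobian is bounded above and below, and let $\Psi$ be the $T$-coordinate.

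By Lemma 6(a), $f_\theta=f_{\Psi(\theta)}$ almost everywhere. The jump hypersurfaces of $f(\theta,x)$ and $f(\Psi(\theta),x)$ therefore coincide away from the exceptional sets. Thus $a(\theta,x)=D\Psi(\theta)^\top a(\Psi(\theta),x)$ for $\mathcal H^{d-1}$-almost every boundary point.

(iii) Fix $v$. For every $x$, the class changes at most $n_0$ times along any line. On every segment in $T$ parallel to $v$ we therefore have
$$\int n\,d_P\big(\tau+tv,\tau+(t+1/n)v\big)\,dt\le n_0.$$
Lemma 6(b) and Fatou's lemma give $\int N_{\tau+tv}(v)\,dt\le n_0$. Lemma 6(a) and Lebesgue differentiation then give
$$n\,d_P(\tau,\tau+v/n)\to N_\tau(v)<\infty \tag{C.1}$$
for almost every $\tau$. By Fubini, this holds for almost every $\tau$ and almost every $v$.

Now fix $j$ and sum the pattern probabilities over all patterns with $c_j\ne c_0$. By (C.1), the sum converges to the sum of the lower bounds in Lemma 6(b). Each term must therefore converge to its own lower bound.

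(ii) If $T$ is small enough, $d_P(\tau,\tau')\ge c|\tau-\tau'|$ on $T$. Otherwise Lemma 6(b), applied to pairs converging to $\theta_0$, would give a unit vector parallel to $T$ in the kernel at $\theta_0$. By (C.1), $N_\tau(v)\ge c|v|$ for almost every $\tau$.

The function $G(\tau)=\sup_{|v|=1}N_\tau(v)$, with $v$ parallel to $T$, is integrable on $T$ by the proof of (iii). Let $MG$ be its maximal function. As in [25], average Lemma 6(a) over the two-segment paths from $\tau$ to $\tau'$ through a point of $T$ within distance $|\tau-\tau'|$ of both. This gives
$$d_P(\tau,\tau')\le C|\tau-\tau'|\,\big(MG(\tau)+MG(\tau')\big).$$
Take $K=\{MG\le j\}$ for $j=1,2,\dots$, less a null set. ∎

We let $\Theta_j$ be the union, over the first $j$ charts, of the preimages of the $j$-th set $K$.

### C.2 The learning curve in one chart

**Lemma 8.** *If the prior has a bounded density $\pi$ on one of the sets $K$, then $n\varepsilon_*(n)\to\mathbb E\,C_*(\tau)$ for $*\in\{B,G\}$.*

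*Proof.* For $p=0$ both sides vanish, so let $p\ge1$.

*Tails.* On $K$, the squared Hellinger distance between the laws of one example is comparable to $|\tau-\tau'|$. We use the Le Cam–Birgé theorem [26, 27]: if every Hellinger ball in a model is covered by a bounded number of balls of half the radius, then some estimator has squared Hellinger error above $s/n$ with probability at most $Ce^{-cs}$, uniformly over the model.

The teacher and a posterior sample $\tau'$ are exchangeable given the data, so both are close to this estimator. If $Q^{(n)}$ is the posterior law of $n(\tau'-\tau)$, it follows that
$$\mathbb E\,Q^{(n)}(|v|>R)\le Ce^{-cR}. \tag{C.2}$$

*Votes.* For odd $r$, let $\ell_r(q)$ be the error of the plurality vote of $r$ independent samples from $q$. Then $\ell_1=\ell_G$, and
$$\ell_B\le\ell_r\le(1+16/\sqrt r)\,\ell_B.$$
Indeed, $\ell_r-\ell_B\le2/\sqrt r$ always, and Chebyshev's inequality gives $\ell_r-\ell_B\le16\ell_B/r$ when $\ell_B<1/4$. It therefore suffices to prove convergence for each $\ell_r$.

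Let $g_n(v_1,\dots,v_r)$ be $n$ times the probability that the vote of the classifiers $f_{\tau+v_j/n}$ differs from $f_\tau$. The quantity of interest is $\mathbb E\int g_n\,d(Q^{(n)})^{\otimes r}$. By Lemma 7, $g_n\le C\sum_j|v_j|$ on the set that carries the posterior. Also $g_n\to g$ almost everywhere, where $g$ is the $\Lambda_\tau$-measure of the cuts separating a majority of the $v_j$ from $0$.

By Lemma 2(ii), $\mathbb E\int g\,dQ_1^{\otimes r}$ is the constant (B.1) for the loss $\ell_r$. By (C.2) and Lemma 2(i), we may condition both posteriors on the ball $B_R$. The error vanishes as $R\to\infty$, uniformly in $n$.

*Convergence on a ball.* Fix a Lebesgue point $\tau$ of $\pi$, with $\pi(\tau)>0$, at which Lemma 7(iii) holds. The density of $Q^{(n)}$ is proportional to $w_nL^{(n)}$. Here $w_n(v)=\pi(\tau+v/n)/\pi(\tau)$ is bounded and tends to $1$ in measure, and $L^{(n)}$ is the likelihood ratio.

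By Lemma 7(iii), the counts of non-constant patterns, together with their labels, converge to independent Poisson variables. Hence $L^{(n)}$ converges in law to $L_1$ at almost every finite tuple of points. Each factor of the likelihood ratio is bounded, so Lemma 7(ii) bounds every moment of $w_nL^{(n)}(v)$, uniformly in $n$ and $v\in B_R$.

Consider the two integrals
$$\int_{B_R^r}g_n\prod_j\big(w_nL^{(n)}\big)(v_j)\,dv,\qquad \int_{B_R}w_nL^{(n)}\,dv .$$
Each lies within $O(M^{-1/2})$ in $L^2$ of its Monte Carlo estimate from $M$ uniform points, uniformly in $n$. The same holds for their tangent-model counterparts. The estimates converge jointly in law, so the integrals do too.

The second limit is almost surely positive. The first integral divided by the $r$-th power of the second is bounded by $CrR$. Its expectation therefore converges, and bounded convergence in $\tau$ finishes the proof. ∎

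### C.3 Proof of Theorem 2.1(i)

An admissible prior is a finite mixture of priors covered by Lemmas 7 and 8. Let $\iota$ be the index of the teacher's component, and let $\varepsilon'_*(n)$ be the error when $\iota$ is revealed. Then $n\varepsilon_*'(n)\to\mathbb E\,C_*$, and $\varepsilon_*\ge\varepsilon'_*$ by concavity.

Let $\Delta_n$ be the conditional information about $\iota$ carried by label $n+1$, given its input and the first $n$ examples. The chain rule gives $\sum_n\Delta_n\le H(\iota)<\infty$. For fixed $\delta>0$, we can thus choose $n'\in[(1-\delta)n,n]$ with $\Delta_{n'}=o(1/n)$.

The first bound of Lemma 4 gives $\varepsilon_G(n')=O(1/n)$. The second then gives
$$\varepsilon_*(n)\le\varepsilon_*(n')\le\varepsilon'_*(n')+o(1/n).$$
Letting $n\to\infty$ and then $\delta\to0$ proves the claim. ∎

For noise-free labels and any prior with a density, add the discarded mass $\delta'$ as one more component. Each one-versus-rest class has finite VC dimension [20]. By [12], this component contributes at most $C\delta'/n$ to $\varepsilon_*'$, with $C$ independent of the prior. The same argument, followed by $\delta'\to0$, gives the limit.

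## D Bounds on the coherence

**Proof of Proposition 3.1.** For almost every $\theta$, the matrix $V$ has rank $H$. Write $x=x_0+\xi$, with $x_0$ in its range and $\xi$ in the orthogonal complement, which has dimension $D=d-H$. The boundary is a cylinder, so under the boundary measure $\xi$ is standard Gaussian and independent of $x_0$.

Since $g$ depends on $(V,x)$ only through $V^\top x$,
$$a=\big(a_0(x_0),\ \xi\otimes a_1(x_0)\big).$$
Here $a_0$ has $H^2+m'$ coordinates, and $a_1$ is a non-zero normal to the boundary of $F_\vartheta$. The span of the vectors $a$ is invariant under $O(D)$. It therefore equals $E_0\oplus(\mathbb R^D\otimes E_1)$ with $\dim E_1=r$, which gives $p\ge rD$.

By uniqueness in (1), $S$ commutes with $O(D)$, so $S=S_0\oplus(I\otimes S_1)$. Split $u=u_0+u_1$ accordingly. For $i=0,1$, the frame identity shows that $p^2\iint\langle u_i,u_i'\rangle^2\,d\nu\,d\nu$ is the dimension of the $i$-th summand. Hence
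$$p\iint|\langle u_0,u_0'\rangle|^3\,d\nu\,d\nu\le(H^2+m')/p.$$

Next, $\langle u_1,u_1'\rangle=t\cos(\xi,\xi')$ with $|t|\le1$. Both $t$ and the frame weights are independent of the directions of $\xi$ and $\xi'$. Since $\mathbb E|\cos|^3\le\sqrt{3/D}\;\mathbb E\cos^2$, we get
$$p\iint|\langle u_1,u_1'\rangle|^3\,d\nu\,d\nu\le\sqrt{3/D}.$$
The bound follows from $|y+y'|^3\le4|y|^3+4|y'|^3$. ∎

**Proof of Proposition 3.2.** We use three facts about log-concave vectors, all with universal constants.

- Any such vector $a$ satisfies $(\mathbb E|a|^2)^{1/2}\le C\,\mathbb E|a|$ and $\mathbb P(|a|\le\epsilon\,\mathbb E|a|)\le C\epsilon$ [28, 29].
- A centred marginal exceeds $t$ standard deviations in absolute value with probability at most $Ce^{-ct}$ [28].
- An isotropic one in $\mathbb R^r$ has density at most $C^r$, by the slicing theorem [30]. It thus lies in any given ball of radius $c\sqrt r$ with probability at most $e^{-r}$.

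We may assume $N\le p$, and we work in coordinates where $S=I$. Rescaling $a$ on each piece, we may take each log-concave measure to be a probability measure without changing $\nu$.

On piece $i$, write $a=a_0+Az$ with $z$ isotropic and log-concave. Let $E_i$ be the restricting event, and put $p_i=\mathbb E|a|1_{E_i}$, so that $\sum_ip_i=p$. The first fact gives $\mathbb E|a|\le Ce^{2b}p_i$.

Put $t=C_0(b+\log2p)$ with $C_0$ large, and $r=\lceil t\sqrt{p/N}\rceil$. Let $\Pi_i$ project onto the span of $a_0$ and the first $r$ left singular vectors of $A$. If $A$ has rank at most $r$, then $(I-\Pi_i)a=0$.

Otherwise, let $s_r$ be the $r$-th singular value, and fix a unit vector $v$. The variable $\langle(I-\Pi_i)a,v\rangle$ is centred, with standard deviation at most $s_r$. By the third fact, $|a|\ge cs_r\sqrt r$ with probability at least $1-e^{-r}$. So, outside an event of probability $Ce^{-ct}$, the direction $u=a/|a|$ satisfies
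$$|\langle(I-\Pi_i)u,v\rangle|\le Ct/\sqrt r .$$
By Cauchy–Schwarz, these exceptional events have total $\nu$-mass at most $Ce^{2b-ct/2}\le Cp^{-2}$.

The frame identity gives $p\int|\Pi_iu|^2\,d\nu\le r+1$ for each $i$. On piece $i$ we bound
$$|\langle u,v\rangle|^3\le\langle u,v\rangle^2\big(|\Pi_iu|+|\langle(I-\Pi_i)u,v\rangle|\big).$$
Integrate the first term over $v$ first, and the second over $u$ first. This yields
$$\eta\le\sqrt{N(r+1)/p}+Ct/\sqrt r+C/p\le C(Nt^2/p)^{1/4}.\qquad∎$$

**Piecewise-linear models.** Let the class be determined by the signs of functions $g_j(\theta,x)$, affine in $x$ and polynomial in $\theta$. Outside a proper algebraic set of $\theta$, each $g_j$ either defines a hyperplane or has locally constant sign. Outside such a set, two of them define the same hyperplane only if they do so for all nearby $\theta$. At a boundary point lying on only one hyperplane, $\Gamma$ therefore coincides locally with some $\{g_j=0\}$. There $a=\pm\nabla_\theta g_j/|\nabla_xg_j|$, which is affine in $x$ up to sign.

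For the multi-class perceptron with affinely independent weights $w_1,\dots,w_k$, every two classes share a facet. A perturbation $v$ lies in the kernel exactly when each $v_c-v_{c'}$ is a multiple of $w_c-w_{c'}$. Considering triples of classes forces a common multiple. The kernel thus has dimension $d+1$, and $p=(k-1)d-1$.

## References

[1] G. Györgyi and N. Tishby, "Statistical theory of learning a rule," in *Neural Networks and Spin Glasses*. World Scientific, 1990.

[2] M. Opper and D. Haussler, "Generalization performance of Bayes optimal classification algorithm for learning a perceptron," *Phys. Rev. Lett.*, vol. 66, 1991.

[3] M. Opper and D. Haussler, "Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise," in *Proc. COLT*, 1991.

[4] M. Opper, "Learning and generalization in a two-layer neural network: The role of the Vapnik–Chervonenkis dimension," *Phys. Rev. Lett.*, vol. 72, 1994.

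[5] B. Schottky, "Phase transitions in the generalization behaviour of multilayer neural networks," *J. Phys. A*, vol. 28, 1995.

[6] B. Schottky and U. Krey, "Phase transitions in the generalization behaviour of multilayer perceptrons: II. The influence of noise," arXiv:cond-mat/9710074, 1997.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, vol. 116, 2019.

[8] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," *J. Stat. Mech.*, 124023, 2019.

[9] E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro, and L. Zdeborová, "Learning curves for the multi-class teacher-student perceptron," arXiv:2203.12094, 2022.

[10] S. Amari, "A universal theorem on learning curves," *Neural Networks*, vol. 6, 1993.

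[11] S. Amari, N. Fujita, and S. Shinomoto, "Four types of learning curves," *Neural Computation*, vol. 4, 1992.

[12] D. Haussler, M. Kearns, and R. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, vol. 14, 1994.

[13] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, vol. 34, 2006.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[15] B. Klartag, "A central limit theorem for convex sets," *Invent. Math.*, vol. 168, 2007.

[16] V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Soviet Math. Dokl.*, vol. 19, 1978.

[17] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Information and Inference*, vol. 10, 2021.

[18] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

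[19] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[22] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[23] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[24] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[25] P. Hajłasz, "Sobolev spaces on an arbitrary metric space," *Potential Anal.*, vol. 5, 1996.

[26] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

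[27] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[28] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[29] R. Latała, "On the equivalence between geometric and arithmetic means for log-concave measures," in *Convex Geometric Analysis*. Cambridge University Press, 1999.

[30] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.
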